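# When Can a Markov Chain Be Factored? Recovering Independent Subsystems from Unlabeled States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting a finite Markov chain into independent subsystems when its $N$ states are observed only as arbitrary symbols. The number of subsystems, their sizes and the labeling of the states are all unknown. We give a polynomial-time algorithm that recovers the subsystems exactly, under separation and connectivity conditions that involve one subsystem at a time. For constant margins and a near-uniform stationary distribution it needs $\tilde O(N^{3/2})$ transitions, although estimating the transition matrix takes order $N^2$. We prove that $\Omega(N^{3/2})$ transitions are necessary, which determines the minimax sample complexity up to logarithmic factors. For many small invertible subsystems we obtain a near-linear rate, which is also optimal. The main tool is a factorization procedure that tolerates entrywise noise of order $1/\log N$. It also recovers the variables of a dynamic Bayesian network from unlabeled states. Without noise, it factors every digraph that satisfies McKenzie's connectivity conditions in polynomial time, a problem left open by Imrich and Klöckl.

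## 1 Introduction

Many large stochastic systems consist of smaller parts that evolve independently. Factored models exploit this structure in planning and learning (Boutilier et al., 2000), and independent background processes are a common model of distraction in reinforcement learning (Efroni et al., 2022; Voelcker et al., 2024). In molecular kinetics, independent Markov decomposition replaces one large chain by a Kronecker product of small ones (Hempel et al., 2021).

To use such a structure one must first find it. A clustering method or a discrete encoder returns symbols with no coordinates, and the number of ways to arrange $N$ symbols in a grid can be superexponential. Practical methods search over given features or train neural networks (Hempel et al., 2021; Mardt et al., 2022). We know of no general recovery guarantee for unlabeled states.

The noiseless combinatorial problem is also incompletely understood. McKenzie (1971) proved unique prime factorization for digraphs satisfying two connectivity conditions. The known polynomial-time algorithms need additional hypotheses, and Imrich and Klöckl (2010) left the full class open.

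We answer two questions. *(a) Can hidden product structure be found in polynomial time, even from noisy estimates?* *(b) How many observed transitions does this take?*

Section 3 formalizes the problem through similarity matrices, which multiply across subsystems. Section 4 answers (a), including the case of McKenzie's class. Section 5 answers (b) with upper and lower bounds that match in $N$ up to logarithmic factors. Section 6 extends the method to distractors and to interacting state variables. All proofs are in Appendix D.

## 2 Background

**Markov chains.** Let $X$ be a set of $N\ge2$ states and let $P$ be a transition matrix on $X$. Let $\pi$ be a stationary distribution with $\pi_{\min}=\min_x\pi(x)>0$. A *transition* is a draw from the pair law $Q(x,y)=\pi(x)P(x,y)$.

Unless stated otherwise, the learner receives independent transitions. These can be extracted from one trajectory by leaving gaps of the mixing time times a logarithmic factor. Estimating every row of a general chain to constant total variation error takes order $N/\pi_{\min}$ steps (Wolfer and Kontorovich, 2019).

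**Products.** After identifying $X$ with $A\times B$, the Kronecker product is
$$(M_A\otimes M_B)\big((a,b),(a',b')\big)=M_A(a,a')\,M_B(b,b').$$
A *coordinate system* on a set is a bijection with a product $X_1\times\dots\times X_k$ in which every $|X_j|\ge2$. On $X$ this forces $k\le\log_2N$.

An identification with $A\times B$ is a *grouping* of a coordinate system if the coordinates can be partitioned into $J_A$ and $J_B$ with the following property. The $A$-part of a point determines, and is determined by, its $J_A$-coordinates, and likewise for $B$. Up to renaming the elements of $A$ and $B$, there are at most $2^k\le N$ groupings.

## 3 Formalizing hidden product structure

### 3.1 Independent subsystems

**Assumption 1.** There is an unknown bijection $X\cong S_1\times\dots\times S_d$, with $2\le|S_i|\le s$, under which $P=\bigotimes_iP_i$ and $\pi=\bigotimes_i\pi_i$. Each factor is *$\beta$-indecomposable*: for every bijection $S_i\cong A\times B$ with $|A|,|B|\ge2$, the joint law of the $A$-transition and the $B$-transition is at total variation distance at least $\beta$ from every product distribution.

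Every chain satisfies this for $s=N$ and some $\beta\in(0,1]$, since one can keep splitting until no split remains. To *recover the factors* is to output the $d$ partitions of $X$ induced by the maps $x\mapsto x_i$, in any order. The learner knows $s$ and the margins appearing in our assumptions. It does not know $d$ or the sizes $|S_i|$.

### 3.2 Similarities

**Definition 1.** A *similarity* on $X$ is a symmetric matrix $C$ with entries in $[0,1]$ and unit diagonal.

- It is *$\alpha$-separated* if $C(x,y)\le1-\alpha$ whenever $x\ne y$.
- A set $U\subseteq X$ is *$c$-connected* for $C$ if the graph on $U$ with edges $\{x,y\}$ such that $C(x,y)\ge c$ is connected.
- A *splitting* of $C$ is a bijection $X\cong A\times B$ under which $C=C_A\otimes C_B$ for similarities $C_A$ and $C_B$.

Our main example is the cosine between next-state distributions,
$$C_P(x,x')=\frac{\langle P(x,\cdot),P(x',\cdot)\rangle}{\|P(x,\cdot)\|_2\,\|P(x',\cdot)\|_2}.$$
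Inner products multiply under Kronecker products, so $C_P=\bigotimes_iC_{P_i}$.

**Assumption 2.** For some $\alpha,c\in(0,1]$ and every $i$, the similarity $C_{P_i}$ is $\alpha$-separated and $S_i$ is $c$-connected for it.

The product inherits both properties with the same constants, because a path can change one factor at a time. We assume neither reversibility nor distinct eigenvalues, and the factors may be identical. If either property is dropped, the factors need not be identifiable (Appendix A).

## 4 Factoring a similarity

### 4.1 Case 1: Noisy input

For four points, define the *defect*
$$\Delta(p,q,r,w)=\max_{z\in X}\big|C(q,z)C(r,z)-C(p,z)C(w,z)\big|.$$
It vanishes on every rectangle $p=(a,b)$, $q=(a,b')$, $r=(a',b)$, $w=(a',b')$ of a splitting.

The input is a symmetric matrix $\hat C$ with entries in $[0,1]$ and $\max_{x,y}|\hat C(x,y)-C(x,y)|\le\eta$. Write $\hat\Delta$ for its defect, so that $|\hat\Delta-\Delta|\le4\eta$. Put $\tau_j=8(j+1)\eta$.

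**Algorithm 1.** Maintain a set $U\subseteq X$ with a coordinate system. Start with one point and no coordinates. While $U\ne X$, repeat the following steps.

1. Choose $u\in U$ and $v\notin U$ maximizing $\hat C(u,v)$.

2. For a set $J$ of coordinates, let $\Sigma_J$ be the points of $U$ that agree with $u$ outside $J$. Call $J$ *admissible* if there is an injection $\varphi:\Sigma_J\to X\setminus U$ with $\varphi(u)=v$ such that, for $\tau=\tau_{|J|}$:
   - **(A1)** $\Sigma_J$ is $(c/2-\tau)$-connected for $\hat C$;
   - **(A2)** $\hat C(x,\varphi(x))\ge c-\tau$ for all $x\in\Sigma_J$;
   - **(A3)** $\hat\Delta(x,x',\varphi(x),\varphi(x'))\le\tau$ for all $x,x'\in\Sigma_J$.

3. Take an admissible $J$ of largest cardinality and add $\varphi(\Sigma_J)$ to $U$. Merge the coordinates outside $J$ into one coordinate, whose values are their joint values and one new symbol $\star$. The point $\varphi(x)$ receives the value $\star$ and the $J$-coordinates of $x$.

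**Proposition 1 (Stable factorization).** *Let $C$ be $\alpha$-separated, let $X$ be $c$-connected for $C$, and suppose that*
$$\eta\le\frac{\alpha c^2}{400\,(1+\log_2N)}.$$
*Algorithm 1 uses $O(N^5)$ arithmetic operations and returns a coordinate system on $X$. Every splitting of $C$ is a grouping of this coordinate system.*

The output may be finer than the true factorization, since noise can make one factor look like two. The algorithm does not try to detect this. It guarantees only that two true factors are never merged, which leaves at most $N$ candidate splittings to test.

The growing tolerance $\tau_j$ is what makes this possible. Suppose an admissible set omits a coordinate that lies in a different true factor from the step $u\to v$. Then it can be enlarged, and the extra $8\eta$ pays for the noise in the new tests.

> **Insight 1.** Hidden product structure can be extracted from noisy similarities without accumulating error. The tolerated noise does not depend on the diameter of the state space, and depends on its size only through $\log N$.

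### 4.2 Case 2: Exact input

The *direct product* of digraphs, with loops allowed, is the Kronecker product of their adjacency matrices. A digraph with at least two vertices is *prime* if it is not isomorphic to a product of two such digraphs.

A digraph satisfies *McKenzie's conditions* if two auxiliary graphs are connected. One joins vertices that have a common out-neighbor. The other joins vertices that have a common in-neighbor.

**Proposition 2 (Factoring digraphs).** *A prime factorization of any finite digraph satisfying McKenzie's conditions can be computed in polynomial time.*

## 5 The sample complexity of finding subsystems

### 5.1 Case 1: Factors of arbitrary size

**Proposition 3 (Upper bound).** *Under Assumptions 1 and 2, a polynomial-time algorithm recovers the factors with probability at least $1-\delta$ from*
$$O\!\left(\Big(\frac{\sqrt N\,\log^2N}{\pi_{\min}\,\alpha^2c^4}+\frac{s^{4/3}}{\beta^2}\Big)\log\frac N\delta\right)$$
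*transitions.*

One may always take $s=N$. For constant margins and $\pi_{\min}=\Omega(1/N)$, the bound is $\tilde O(N^{3/2})$. The next result shows that this exponent is optimal, even if a constant fraction of errors is allowed.

**Proposition 4 (Lower bound).** *Let $q$ be a sufficiently large prime and $N=2q$. Consider reversible chains with two factors, of sizes $q$ and $2$, that satisfy Assumptions 1 and 2 with $\alpha=1/10$, $c=1/2$, $\beta=1$ and $\pi_{\min}\ge1/(3N)$. Call two distinct states partners if they agree in the factor of size $q$.*

*For every estimator using at most $N^{3/2}/300$ transitions, there is such a chain on which it names the wrong partner for an expected fraction of at least $0.4$ of the states. In particular, it recovers the factors with probability at most $0.6$.*

### 5.2 Case 2: Many small factors

The hard instances contain one large factor. When the factors are small and invertible, looking several steps ahead gives a better rate.

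**Proposition 5 (Near-linear recovery).** *Let Assumption 1 hold. Suppose that $P^t(x,y)/\pi(y)\in[1/2,2]$ for all $x,y$ and a known $t\ge1$. Suppose also that every $P_i$ has smallest singular value at least $\sigma>0$ on $L^2(\pi_i)$. Then a polynomial-time algorithm recovers the factors with probability at least $1-\delta$ from one trajectory of length*
$$\tilde O\!\left(t\Big(\frac{\sigma^{-8t}}{\pi_{\min}}+\frac{s^{4/3}}{\beta^2}\Big)\right).$$

*Suppose the factors are drawn, with repetition, from a fixed finite set of indecomposable, irreducible, aperiodic and invertible chains. For constant $\delta$ the length is then $(\log N)^{O(1)}/\pi_{\min}$, and for $d\ge2$ a length of $\Omega(1/\pi_{\min})$ is necessary.*

> **Insight 2.** The subsystems can be found long before the transition matrix can be estimated. The worst case takes about $\sqrt N$ visits per state. Small invertible subsystems take only polylogarithmically many.

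## 6 Distractors and interacting variables

Consider a decision process with transition matrices $P_g$, indexed by actions $g$. Following the Kronecker model of Voelcker et al. (2024), a *distractor* is the $B$-part of an identification $X\cong A\times B$ under which $P_g=P_g^A\otimes P^B$ for all $g$ and the reward does not depend on the $B$-part.

**Proposition 6 (The largest distractor).** *Suppose that the cosine similarity of the action-averaged chain is $\alpha$-separated and makes $X$ $c$-connected, for some $\alpha,c>0$. Then there is a distractor of which every other distractor is a function. It can be computed from the model in polynomial time.*

The method also applies when the variables interact. Let $X\cong S_1\times\dots\times S_d$ and
$$P(x,y)=\prod_{i=1}^dP_i(y_i\mid x)>0, \tag{1}$$
where each variable may depend on the whole previous state. Let $L$ and $L_i$ be the matrices $\log P(x,y)$ and $\log P_i(a\mid x)$, with rows indexed by $x$, centered so that all row and column sums vanish. Let $\Pi$ be the orthogonal projection onto the row space of $L$.

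**Assumption 3.** For some $\lambda>0$ and $\alpha,\beta\in(0,1]$:

- The sum of the column spaces of $L_1,\dots,L_d$ is direct.
- The nonzero singular values of $L$ are at least $\lambda$, and $\|\Pi(e_y-e_{y'})\|_2^2\ge\alpha$ for $y\ne y'$.
- For every bijection $S_i\cong A\times B$ with $|A|,|B|\ge2$, some $P_i(\cdot\mid x)$ is at total variation distance at least $\beta$ from every product distribution.

The first condition is a discrete form of the variability assumption of nonlinear ICA (Hyvärinen et al., 2019).

**Proposition 7 (Interacting variables).** *Under (1) and Assumption 3, a polynomial-time algorithm recovers the variables with probability at least $1-\delta$ from*
$$O\!\left(\frac{1}{\min_{x,y}Q(x,y)}\Big(\frac{N^2\log^2N}{\lambda^2\alpha^2}+\frac1{\beta^2}\Big)\log\frac N\delta\right)$$
*transitions. For any dependency graph in which each variable is its own parent, Assumption 3 holds with positive margins for almost all conditional probability tables.*

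## 7 Conclusions

Under separation and connectivity conditions on each subsystem, the independent parts of a finite Markov chain can be recovered from unlabeled states in polynomial time. The minimax number of transitions is $\tilde\Theta(N^{3/2})$ for constant margins and near-uniform stationary distributions. For small invertible factors it is $\tilde\Theta(1/\pi_{\min})$.

All of our algorithms first construct a similarity that multiplies across the hidden factors and then apply Proposition 1. Any other estimable similarity with this property gives a recovery guarantee in the same way.

## A Motivating examples

**Separation.** If all rows of $P$ are uniform, every arrangement of the states in a grid makes the chain a product. No amount of data distinguishes these arrangements.

**Connectivity.** Consider $(a,b)\mapsto(a+1,b+1)$ on $\mathbb Z_3^2$ with uniform $\pi$. Its rows are orthogonal, hence perfectly separated. It is a product both in the coordinates $(a,b)$ and in the coordinates $(a,a-b)$.

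**Thresholding.** One might threshold $\hat C$ and run an exact graph algorithm. A large factor, however, can have similarities near every threshold. Noise then keeps an edge in some copies of that factor and deletes it in others, so the resulting graph is not a product.

## B Related work

Completing squares is the basic device in the theory of Cartesian graph products (Sabidussi, 1960). Building coordinates incrementally, and merging them when they conflict, appears in Aurenhammer et al. (1992). Algorithm 1 borrows both ideas. What we add is the defect test and the choice of a largest admissible set under a growing tolerance. Hellmuth et al. (2009) study a different kind of approximation, in which a strong product is perturbed by graph edits.

For direct products, Imrich (1998) factors connected nonbipartite undirected graphs. Imrich and Klöckl (2007, 2010) treat digraphs under additional thinness conditions. Hellmuth and Marc (2015) treat the strong product, which corresponds to a loop at every vertex. Without connectivity conditions, testing primality is at least as hard as graph isomorphism (Calderoni et al., 2021). Our treatment of twins in Proposition 2 follows Imrich (1998). We are not aware of an earlier algorithm for the whole of McKenzie's class.

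Temporal nonlinear ICA identifies real-valued sources under smooth mixing (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Those arguments use derivatives, which unlabeled finite states do not have. Zhang et al. (2021) look for products among Laplacian eigenvectors. Clustering and compression of Markov chains (Sanders et al., 2020; Zhang and Wang, 2020) recover low-rank structure, whereas a product chain can have full rank. The two-pass estimate in Proposition 5 is in the spirit of the refinement step of Sanders et al. (2020).

## C Helpful lemmata

### C.1 Rectangles

**Lemma 1 (Completing a rectangle).** *Let $C$ be $\alpha$-separated. Suppose $h:=C(p,q)C(p,r)\ge c^2/8$ and $\theta<\alpha c^2/32$.*

1. *At most one $w$ satisfies $\Delta(p,q,r,w)\le\theta$.*
2. *If $p=(a,b)$, $q=(a,b')$ and $r=(a',b)$ in a splitting, this point is $w=(a',b')$.*
3. *If $p,q,r$ have the same $B$-part in a splitting, any such $w$ has that $B$-part too.*

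*Proof.* Note that $\theta<\alpha h/4$.

For part 1, suppose that $w\ne w'$ both qualify. Taking $z=p$ gives $C(p,w)\ge h-\theta\ge3h/4$. Taking $z=w$ in both defects gives $C(p,w)\,(1-C(w',w))\le2\theta$. Hence $3\alpha h/4\le2\theta$, a contradiction.

Part 2 follows because $(a',b')$ has defect zero.

For part 3, write $p=(a,b)$ and suppose $w=(a^*,b^*)$ with $b^*\ne b$. Put $\rho=C_B(b,b^*)\le1-\alpha$. Taking $z=p$ and then $z=(a,b^*)$ gives
$$|h-\rho\,C_A(a,a^*)|\le\theta,\qquad|h\rho^2-\rho\,C_A(a,a^*)|\le\theta.$$
Thus $\alpha h\le h(1-\rho^2)\le2\theta$, a contradiction. ∎

### C.2 Estimation and testing

The next lemma uses the standard collision statistic (Batu et al., 2000).

**Lemma 2 (Estimating cosines).** *For $\eta\in(0,1]$, $O(\sqrt N\eta^{-2}\log(N/\delta))$ independent successors of each state suffice to estimate every entry of $C_P$ within $\eta$, with probability at least $1-\delta$.*

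*Proof.* Let $p,q$ be two rows, possibly equal. Draw independent batches $Y_1,\dots,Y_m\sim p$ and $Y_1',\dots,Y_m'\sim q$. The statistic $Z=m^{-2}\sum_{i,j}\mathbf 1\{Y_i=Y_j'\}$ has mean $\langle p,q\rangle$. Only terms that share an index are correlated, so
$$\operatorname{Var}Z\le\frac{\langle p,q\rangle}{m^2}+\frac{\sum_y(p_yq_y^2+p_y^2q_y)}m\le\|p\|_2^2\|q\|_2^2\Big(\frac N{m^2}+\frac{2\sqrt N}m\Big).$$
The second inequality uses $\|p\|_\infty\le\|p\|_2$ and $\|p\|_2\ge N^{-1/2}$, and the same bounds for $q$.

For $m\ge12\sqrt N/\epsilon^2$, Chebyshev's inequality gives error at most $\epsilon\|p\|_2\|q\|_2$ with probability at least $3/4$. Medians of $O(\log(N/\delta))$ repetitions make this hold for all pairs at once. Dividing by the estimated norms gives error at most $2\epsilon/(1-\epsilon)$. Take $\epsilon=\eta/4$ and clip to $[0,1]$. ∎

**Lemma 3 (Diakonikolas and Kane, 2016).** *For $a\ge b$, a polynomial-time test distinguishes, with probability at least $2/3$, a product distribution on $[a]\times[b]$ from one at total variation distance at least $\beta$ from every product distribution. It uses $O(\max\{a^{2/3}b^{1/3}\beta^{-4/3},\sqrt{ab}\,\beta^{-2}\})$ samples.*

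**Lemma 4 (Grouping coordinates).** *Let Assumption 1 hold. Suppose we have a coordinate system of which each splitting into $S_i$ and the remaining factors is a grouping. Then $O(s^{4/3}\beta^{-2}\log(N/\delta))$ fresh transitions suffice to recover the factors in polynomial time, with probability at least $1-\delta$.*

*Proof.* Let $J_i$ be the set of coordinates corresponding to $S_i$. These sets are disjoint, since a coordinate determined by each of two different factors would be constant. They cover all coordinates, since $\prod_i|S_i|=N$.

Consider each nonempty set $J$ of coordinates with at most $s$ joint values. For each partition of $J$ into two nonempty parts, use Lemma 3 to test whether the transitions of the two parts are independent. The domain has at most $s^2$ elements, and there are at most $3^k\le N^2$ tests. Majority votes over $O(\log(N/\delta))$ batches, shared between the tests, make every test that meets the promise of Lemma 3 correct.

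Call $J$ *linked* if all of its tests reject independence. Each $J_i$ is linked, by indecomposability. A set meeting both $J_i$ and its complement is not linked, because $J\cap J_i$ and $J\setminus J_i$ have independent transitions. So the maximal linked sets are exactly $J_1,\dots,J_d$. ∎

**Lemma 5 (Matrix Bernstein; Tropp, 2012).** *Let $Z$ be a random $N\times N$ matrix such that $\|Z\|$, $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $R$. For $\epsilon\le1$, the mean of $O(R\epsilon^{-2}\log(N/\delta))$ independent copies is within $\epsilon$ of $\mathbb EZ$ in operator norm, with probability at least $1-\delta$.*

## D Proofs of main results

### Proofs for Section 4

**Proof of Proposition 1.** There are never more than $\log_2N$ coordinates, so every tolerance $\tau$ used by the algorithm satisfies
$$\tau+4\eta\le10(1+\log_2N)\eta\le\alpha c^2/40.$$
In terms of the true similarity, edges in (A1) therefore have $C\ge c/4$, and pairs in (A2) have $C\ge c/2$. Quadruples in (A3) have $\Delta<\alpha c^2/32$. These are the hypotheses of Lemma 1.

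We maintain the following invariant, which holds for a single point.

> $U$ is $(c/2)$-connected for $C$. For every splitting $A\times B$ of $C$, we have $U=U_A\times U_B$, and this identification is a grouping $(J_A,J_B)$ of the current coordinates.

We use two facts repeatedly. If a rectangle is $c'$-connected, so are its two sides, because $C_A$ and $C_B$ dominate $C$. Conversely, a product of $c'$-connected sets is $c'$-connected.

Fix a splitting and consider one iteration.

*Step 1: $u$ and $v$ differ in only one part.* Since $X$ is $c$-connected, $\hat C(u,v)\ge c-\eta$, and hence $C(u,v)\ge c/2$. Suppose $u=(a,b)$ and $v=(a',b')$ with $a\ne a'$ and $b\ne b'$.

As $U$ is a rectangle and $v\notin U$, one of $(a',b)$ and $(a,b')$ lies outside $U$. By separation, its similarity to $u$ is at least
$$(1+\alpha)\,C(u,v)>C(u,v)+2\eta.$$
This contradicts the choice of $(u,v)$. After exchanging $A$ and $B$ if needed, $u$ and $v$ have the same $B$-part $b_0$.

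The empty set is admissible, since $\hat C(u,v)\ge c-\eta$ and $\hat\Delta(u,u,v,v)=0$. So the algorithm can always proceed.

*Step 2: an admissible map changes only the $A$-part.* Let $J$ be admissible, with map $\varphi$ and tolerance $\tau$. By the invariant, $\Sigma_J=\Sigma_A\times\Sigma_B$. By (A1), both sides are $(c/2-\tau-\eta)$-connected for the true similarities.

Start from $u$ and follow edges inside $\Sigma_A\times\{b_0\}$. For each edge from $x$ to $x'$, apply Lemma 1(3) to $(x,x',\varphi(x),\varphi(x'))$. By induction, $\varphi(a,b_0)=(f(a),b_0)$ for some function $f$ on $\Sigma_A$.

Now follow edges inside $\{a\}\times\Sigma_B$ and apply Lemma 1(2). This gives
$$\varphi(a,b)=(f(a),b)\qquad\text{on }\Sigma_A\times\Sigma_B.$$
The function $f$ is injective. It takes values outside $U_A$, because $\varphi$ takes values outside $U$.

*Step 3: a largest admissible set contains $J_B$.* Suppose $J_B\not\subseteq J$, and let $J'=J\cup J_B$. Then $\Sigma_{J'}=\Sigma_A\times U_B$ and $\tau_{|J'|}\ge\tau+8\eta$. Define $\varphi'(a,b)=(f(a),b)$. This is an injection into $X\setminus U$ that maps $u$ to $v$. We check the three conditions.

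For (A1), $\Sigma_A$ is $(c/2-\tau-\eta)$-connected and $U_B$ is $(c/2)$-connected. Their product is therefore $(c/2-\tau-2\eta)$-connected for $\hat C$.

For (A2), the true similarity $C_A(a,f(a))$ does not depend on $b$, and it is at least $c-\tau-\eta$. Its estimate is at least $c-\tau-2\eta$.

For (A3), let $x=(a,b)$, $x'=(a',b')$ and $z=(z_A,z_B)$. The expression inside the true defect equals
$$C_B(b,z_B)\,C_B(b',z_B)\,\big|C_A(a',z_A)C_A(f(a),z_A)-C_A(a,z_A)C_A(f(a'),z_A)\big|.$$
This is at most its value for $b=b'=z_B=b_0$. That value is at most $\tau+4\eta$, because $J$ is admissible. So the estimated defect is at most $\tau+8\eta$.

Thus $J'$ is admissible and larger than $J$.

*Step 4: the invariant is preserved.* The chosen set $J$ contains $J_B$, so the new set is
$$\big(U_A\cup f(\Sigma_A)\big)\times U_B.$$
The coordinates in $J_B$ are retained and still encode the $B$-part. All merged coordinates belonged to $J_A$.

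The new coordinate, together with $J\setminus J_B$, encodes the $A$-part. This is clear for old points. On new points the new coordinate equals $\star$, and the coordinates in $J\setminus J_B$ encode $a\in\Sigma_A$, hence $f(a)$. Finally, each new point has similarity at least $c/2$ to an old one, by (A2).

The splitting was arbitrary and the algorithm does not depend on it. So the invariant holds for all splittings at once. When $U=X$, it gives the claim.

*Running time.* There are fewer than $N$ iterations, each with at most $N$ sets $J$. For each $J$, check (A1) and propagate $\varphi$ from $u$ along a spanning tree, checking (A2) as each value is found. By Lemma 1(1), at most one value passes (A3) at each step. Finding these values, and then checking all conditions, costs $O(N^3)$. ∎

**Proof of Proposition 2.** Let $M$ be the adjacency matrix, with $N\ge2$. McKenzie's conditions imply that no row or column is zero. Call two vertices *twins* if they have equal rows and equal columns.

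Suppose first that there are no twins. The matrix $MM^\top$ has positive diagonal and connected support, so $G=(MM^\top)^N$ is entrywise positive. It is positive semidefinite, with the same kernel as $M^\top$. Put
$$C^+(x,y)=\frac{G(x,y)^2}{G(x,x)\,G(y,y)}\in(0,1].$$
For $x\ne y$, this equals one exactly when a nonzero combination of $e_x$ and $e_y$ lies in that kernel. For nonzero rows with entries in $\{0,1\}$, this means that rows $x$ and $y$ are equal.

Define $C^-$ in the same way from $M^\top$, and let $C$ be the entrywise product of $C^+$ and $C^-$. Then $C$ is a positive similarity with all off-diagonal entries below one. Every direct factorization of $M$ is a splitting of $C$. The entries are rationals of polynomial bit length, so Proposition 1 applies with $\eta=0$ and runs in polynomial time.

In general, let $\bar M$ be the quotient by the twin relation, and let $m$ be the vector of class sizes. The quotient has no twins and satisfies the same connectivity conditions.

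If $M=M_1\otimes M_2$, the twin classes are products of twin classes, because rows and columns are nonzero. Hence $\bar M=\bar M_1\otimes\bar M_2$ and $m=m_1\otimes m_2$. Conversely, such factorizations with positive integer vectors $m_1,m_2$ give a factorization of $M$, by duplicating vertices.

Enumerate the at most $N$ groupings for $\bar M$, including the trivial ones. If $\bar M$ has one vertex, there is only the trivial grouping. For each grouping, test whether $\bar M$ is the product of its two projections. Then enumerate the integer factorizations of $m$. There are at most $N$, since one entry of $m_1$ determines the rest.

This finds a nontrivial factorization whenever one exists. Both factors inherit McKenzie's conditions, so we can recurse, with at most $\log_2N$ splits in total. ∎

### Proofs for Section 5

**Proof of Proposition 3.** Take the largest $\eta$ allowed by Proposition 1. By a Chernoff bound, $O(\sqrt N\eta^{-2}\log(N/\delta)/\pi_{\min})$ transitions provide the successors needed in Lemma 2. Given the starting states, these successors are independent draws from the corresponding rows. Apply Lemma 2, Proposition 1 and Lemma 4 in turn, dividing the failure probability among the steps. ∎

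**Proof of Proposition 4.** We may assume the estimator uses exactly $n=\lfloor N^{3/2}/300\rfloor$ transitions.

*Construction.* Let $W$ be a symmetric $q\times q$ matrix whose entries on and above the diagonal are independent and uniform on $\{1/2,3/2\}$. Let
$$V=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}.$$
For a uniform $\omega\in\{0,1\}^{(q-1)/2}$, let $h_\omega$ be the permutation of $[q]$ that swaps $2l-1$ and $2l$ whenever $\omega_l=1$.

The observed states are $[q]\times\{0,1\}$. State $(a,0)$ has hidden label $(a,0)$, and state $(a,1)$ has hidden label $(h_\omega(a),1)$. In the hidden labels, set $Q=(W\otimes V)/Z$, where $Z\in[2q^2,6q^2]$ is the normalizing constant.

This is the pair law of a reversible product chain with $\pi_{\min}\ge1/(3N)$. Both factor sizes are prime, so indecomposability is vacuous.

Any two vectors with entries in $[1/2,3/2]$ have cosine at least $3/5$, and the rows of $V$ have cosine exactly $3/5$. By Hoeffding's inequality, with probability $1-o(1)$ all rows of $W$ have squared norm $(5/4+o(1))q$ and all distinct rows have inner product $(1+o(1))q$. Their cosines are then at most $9/10$. So the chain belongs to the stated class with probability $1-o(1)$.

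*Poissonization.* Put $\nu=n/q^2$, and give the estimator a Poisson number of transitions with mean $\nu Z\ge2n$. It receives at least $n$ with probability $1-o(1)$. Given $W$ and $\omega$, the transition counts are independent Poisson variables with means $\nu(W\otimes V)$, and they are sufficient statistics.

*One swap.* Fix $l$ and all bits other than $\omega_l$. We compare the laws of the counts for $\omega_l=0$ and $\omega_l=1$, averaged over $W$. Let $T=\{2l-1,2l\}\times\{0,1\}$. The counts fall into three independent groups.

Counts with no endpoint in $T$ have the same law in both cases. Counts with both endpoints in $T$ all vanish with probability at least $1-24\nu$.

For the remaining counts, fix a hidden value $a'\notin\{2l-1,2l\}$. For each $x\in T$, add the counts in both directions between $x$ and the two states with value $a'$. Given these totals, the way they are divided does not depend on $W$ or $\omega_l$.

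Each total has law $F_-=\mathrm{Poi}(2\nu)$ or $F_+=\mathrm{Poi}(6\nu)$, according to one entry of $W$. The four totals form two pairs, and each pair shares an entry. The bit $\omega_l$ decides only which totals are paired.

Put $F=(F_++F_-)/2$ and $D=(F_+-F_-)/2$. A pair has law $F\otimes F+D\otimes D$. Since $|D|\le F$,
$$\chi^2\big(F\otimes F+D\otimes D\,\big\|\,F\otimes F\big)=\Big(\sum_j\frac{D(j)^2}{F(j)}\Big)^2\le\mathrm{TV}(F_+,F_-)^2\le(4\nu)^2.$$

There are fewer than $2q$ independent pairs. Under either value of $\omega_l$, the KL divergence from the law of independent $F$-distributed totals is thus at most $2q(4\nu)^2$. By Pinsker's inequality and the triangle inequality, the two laws of all counts are at total variation distance at most
$$8\nu\sqrt q+24\nu\le0.08+o(1).$$

*Conclusion.* Naming the correct partner of a state in $T$ determines $\omega_l$. This succeeds with probability at most $0.54+o(1)$. All but two states belong to such a set $T$. Average over the states and discard the $o(1)$ probability of chains outside the class. Some chain in the class then has expected error fraction at least $0.46-o(1)\ge0.4$. ∎

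**Proof of Proposition 5.** Write $\kappa(x,y)=P^t(x,y)/\pi(y)$ and
$$r_x(z)=\frac{P^{2t}(x,z)}{\pi(z)}=\sum_yP^t(x,y)\,\kappa(y,z)\in[1/2,2].$$
Let $C(x,x')$ be the cosine between $r_x$ and $r_{x'}$ in $L^2(\pi)$. It is the product of the corresponding cosines of the factors.

*Margins.* Each $r_x$ has mean one. So $1\le\|r_x\|^2\le2$ and $\langle r_x,r_{x'}\rangle\ge1/2$, which gives $C\ge1/4$.

In factor $i$ we have $r_a=(P_i^*)^{2t}(\mathbf 1_a/\pi_i(a))$, where $P_i^*$ is the adjoint. Also $\|r_a\|^2\le2$, since the other factors contribute norms of at least one. For $a\ne a'$,
$$1-\cos(r_a,r_{a'})=\frac12\Big\|\frac{r_a}{\|r_a\|}-\frac{r_{a'}}{\|r_{a'}\|}\Big\|^2\ge\frac{\sigma^{4t}}4\Big(\frac1{\pi_i(a)}+\frac1{\pi_i(a')}\Big)\ge\sigma^{4t}.$$
Proposition 1 therefore applies with $\alpha=\sigma^{4t}$ and $c=1/4$. It suffices to estimate $C$ within $O(\epsilon)$, where $\epsilon$ is a small constant times $\sigma^{4t}/\log N$.

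*First pass.* Take $O(\log(N/\delta)/(\pi_{\min}\epsilon^2))$ independent stationary pairs $(x,y)$ at lag $t$. Let $\hat Q$ be their empirical law and $\hat\pi$ its first marginal. A Chernoff bound gives $\hat\pi=(1\pm\epsilon)\pi$ entrywise. Put $\tilde\kappa(x,y)=\hat Q(x,y)/(\hat\pi(x)\hat\pi(y))$.

For a matrix $H$, let $\|H\|_\pi$ be the operator norm of the matrix with entries $\sqrt{\pi(x)}H(x,y)\sqrt{\pi(y)}$. Lemma 5 applies to $Z=e_xe_y^\top/\sqrt{\pi(x)\pi(y)}$ with $R=1/\pi_{\min}$. Together with $\|\kappa\|_\pi=1$, it gives $\|\tilde\kappa-\kappa\|_\pi=O(\epsilon)$.

Among matrices with entries in $[1/2,2]$, find $\hat\kappa$ minimizing $\|\hat\kappa-\tilde\kappa\|_{\hat\pi}$ up to an additive $\epsilon$. This is a semidefinite program, and $\kappa$ is feasible. Hence $\|\hat\kappa-\kappa\|_\pi=O(\epsilon)$.

*Second pass.* A fresh sample of the same order provides $m=\Theta(\epsilon^{-2}\log(N/\delta))$ draws $Y_1,\dots,Y_m\sim P^t(x,\cdot)$ for each $x$. Set
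$$\hat r_x(z)=\frac1m\sum_{j=1}^m\hat\kappa(Y_j,z).$$
By Hoeffding's inequality, all these values are within $\epsilon$ of their conditional means. The bias is the function
$$z\mapsto\sum_y\pi(y)\,\kappa(x,y)\,(\hat\kappa-\kappa)(y,z),$$
whose $L^2(\pi)$ norm is at most $2\|\hat\kappa-\kappa\|_\pi$. Thus $\|\hat r_x-r_x\|=O(\epsilon)$ for every $x$.

All these functions take values in $[1/2,2]$. So the cosines of the $\hat r_x$ in $L^2(\hat\pi)$ estimate $C$ within $O(\epsilon)$. Proposition 1 and Lemma 4 now recover the factors.

*One trajectory.* Since $\kappa\ge1/2$, the law after $jt$ steps from any state is within $2^{-j}$ of $\pi$ in total variation. Hence $n$ pairs, each preceded by a gap of $t\lceil\log_2(n/\delta)\rceil$ steps, are within $\delta$ of independent stationary pairs. Rescaling $\delta$ gives the stated length.

*A fixed family.* Here $s$, $\beta$ and $\sigma$ are constants, and $|P_i^t(a,a')/\pi_i(a')-1|\le K\rho^t$ for constants $K$ and $\rho<1$. It suffices that $dK\rho^t\le1/2$. Since $d\le\log_2N$, we may take $t=O(\log\log N)$, and then $\sigma^{-8t}=(\log N)^{O(1)}$.

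For necessity, take a state of mass $\pi_{\min}$ and a second state that differs from it in one factor. Both have mass $O(\pi_{\min})$. Exchanging their labels changes that factor's partition and no other. A stationary trajectory of length $o(1/\pi_{\min})$ avoids both states with probability $1-o(1)$, so it cannot detect the exchange. ∎

### Proofs for Section 6

**Proof of Proposition 6.** Every distractor gives a factorization of the averaged chain, and hence a splitting of its squared cosine similarity. By Proposition 1, each distractor corresponds to a set of coordinates in one common system. We can test all of these sets in polynomial time. It remains to show that distractor sets are closed under union.

Let $J$ and $J'$ be distractor sets, so that
$$P_g=P^J\otimes R_g=P^{J'}\otimes R_g'.$$
Sum both expressions over the next values of the coordinates in $J$, and fix their current values arbitrarily. The first expression becomes $R_g$. The second becomes the product of an action-independent kernel on $J'\setminus J$ and a kernel on the coordinates outside $J\cup J'$.

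So $J\cup J'$ splits off with an action-independent kernel. The reward depends on no coordinate in either set, so $J\cup J'$ is a distractor set. ∎

**Proof of Proposition 7.** We have $L(x,y)=\sum_iL_i(x,y_i)$. Because the sum of the column spaces is direct, any linear functional on one of them extends to a functional that vanishes on the others. The row space of $L$ is therefore $\bigoplus_iW_i$, where $W_i$ is the row space of $L_i$, viewed as functions of $y_i$.

These functions have mean zero and depend on different variables, so the spaces $W_i$ are orthogonal. Let $\Pi_i$ project onto $W_i$. Then $\Pi_ie_y$ depends only on $y_i$, and
$$C(y,y')=\exp\big(-\|\Pi(e_y-e_{y'})\|_2^2\big)=\prod_i\exp\big(-\|\Pi_i(e_y-e_{y'})\|_2^2\big)$$
is a product of similarities. It is $(\alpha/2)$-separated, and all its entries are at least $e^{-2}$.

Let $\epsilon$ be a small constant times $\min\{\lambda\alpha/(N\log N),\beta\}$. By a Chernoff bound, the stated sample size estimates every entry of $P$ within a factor $1\pm O(\epsilon)$. The plug-in estimate then satisfies $\|\hat L-L\|=O(N\epsilon)$.

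Let $\hat\Pi$ project onto the right singular vectors of $\hat L$ with singular value above $\lambda/2$. The perturbation bounds of Weyl and Wedin give $\|\hat\Pi-\Pi\|=O(N\epsilon/\lambda)$. This estimates $C$ accurately enough for Proposition 1.

Group the resulting coordinates as in Lemma 4, with $s=N$ and a different test. Reject a bipartition if, in some estimated row, the joint law of its two parts is more than $\beta/2$ from the product of their marginals. All rows are accurate to $O(\epsilon)$ in total variation, so the maximal linked sets are again the variables.

For genericity, consider the condition $\operatorname{rank}L=\sum_i(|S_i|-1)$. It forces the column spaces to form a direct sum, and each $W_i$ to contain all mean-zero functions of $y_i$. This gives separation. It also gives indecomposability, since a split $S_i\cong A\times B$ valid for every row would imply
$$\operatorname{rank}L_i\le|A|+|B|-2<|S_i|-1.$$

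The rank condition is the nonvanishing of some minor, which is a polynomial in the logits of the tables. It holds for $P_i(a\mid x)\propto\exp(\mathbf 1\{a=x_i\})$, a choice allowed by any graph in which each variable is its own parent. It therefore holds almost everywhere. ∎

## E Limitations

**Limitations of the bounds.** The matching rates concern the dependence on $N$, and on $\pi_{\min}$ in Proposition 5. We do not claim optimal dependence on $\alpha$, $c$ or $\beta$, nor optimal logarithmic factors. Proposition 4 is proved for independent transitions and for $N$ equal to twice a prime. The bound for interacting variables has no matching lower bound.

**Limitations of the model.** Running time is polynomial in the number of joint states. This is unavoidable when states are arbitrary symbols, but it is exponential in the number of factors. Proposition 1 tolerates any small entrywise perturbation, including one caused by weak coupling between subsystems. Our analysis of the final grouping step assumes exact independence.
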